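# CASCADED FORWARD SCREENING VIA CUMULATIVE DIVERGENCE WITH NONLINEARLY DEPENDENT OR HEAVY-TAILED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening based on the cumulative divergence (CD) finds active covariates without a model for the response. Its existing guarantee needs parametric conditional means, exponential tails, a bounded inverse covariance matrix and working sets of size $o(n^{1/5})$. We introduce a polynomial-time cascaded procedure and study it under the margin condition of that guarantee: every working set that misses an active covariate leaves an active covariate with conditional CD at least $\omega_*$. No eigenvalue condition or further sparsity condition is imposed. Up to powers of $\log n$, a sample of size $\omega_*^{-1}\log p$ gives sure screening in each of two settings. In the first, the covariates are sub-Gaussian with an unknown law, the CD is defined through linear residuals, and no conditional mean need be linear. In the second, the covariate residuals are known to sufficient accuracy, only finite variances are required, and random contamination is tolerated at a rate of order $\omega_*$, again up to logarithms. The sample size and the contamination rate are minimax optimal up to these logarithms. When $\log p=O(n^{\vartheta})$ and $\omega_*\asymp n^{-\varpi}$, the earlier requirement $2\varpi+\vartheta<3/5$ becomes $\varpi+\vartheta<1$. A pruning step recovers the active set exactly, provided that, for linear residuals, the covariates have a linear mean given the active ones.

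**KEY WORDS:** Contamination; cumulative divergence; forward screening; heavy tails; minimax rate; sure screening property.

## 1. INTRODUCTION

When covariates far outnumber observations, an analysis usually begins by reducing them to a short list that should contain every active one. Fan and Lv (2008) formalized this goal as sure screening and ranked covariates by marginal correlation. A marginal ranking can overlook a covariate that matters only jointly with others. Forward methods address this by judging each candidate against the covariates already chosen.

Wang (2009) proved sure screening for forward regression in linear models, and several model-free versions followed. To compare them, let $\log p$ have order $n^{\vartheta}$, let the smallest gain available from a missing active covariate have order $n^{-\varpi}$, and let the active set have size of order $n^{\xi}$. The stepwise method of Jiang and Liu (2014) needs bounded eigenvalues and $p=o(n^{1/2-\varpi})$, unless it is preceded by marginal screening. Forward trace pursuit (Yu, Dong and Zhu, 2016) needs normal covariates, bounded eigenvalues and $2\varpi+2\xi+\vartheta<1$. Azadkia and Chatterjee (2021) give a fully nonparametric guarantee, but for a fixed gain.

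Optimal rates are known under other assumptions. Neykov, Liu and Cai (2016) obtain them for the lasso in Gaussian single-index models, under irrepresentability and spectral conditions. Gao and Aragam (2025) show that best subset selection is optimal in Gaussian linear models with general covariance. They also give a computational barrier for that problem, in which covariates need not be detectable one at a time.

Zhou, Zhu, Xu and Li (2020) based forward screening on the cumulative divergence (CD). Their Theorem 4 gives sure screening when $2\varpi+\vartheta<3/5$. It assumes a correct parametric model for each conditional mean of the covariates, exponential tails, bounded inverse covariance matrices, and active and working sets of size $o(n^{1/5})$. It does not control the number of covariates selected.

The main obstacle to a better result is that the working set depends on the data. With minimal gain $\omega_*$, a forward path can have of order $1/\omega_*$ steps. A deviation bound that is uniform over working sets of this size calls for of order $\omega_*^{-2}\log p$ observations. We instead divide the data into about $\log_2 n$ blocks, and consult a block only when all earlier blocks find nothing. Later blocks use higher thresholds. We show that the number of selections reaching a block is at least halved from one block to the next, so the last block remains fresh enough to certify the result.

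Under the margin condition of Zhou et al. (2020), and with no eigenvalue condition or further sparsity condition, we prove the following. Rates are stated up to powers of $\log n$.

(1) For sub-Gaussian covariates with an unknown law, and with the CD defined through linear residuals, $\omega_*^{-1}\log p$ observations suffice for sure screening. No model for the conditional means is needed.

(2) If sufficiently accurate residuals are supplied, the same sample size suffices with finite variances alone. The data may also be randomly contaminated at a rate of order $\omega_*$.

(3) Neither the sample size nor the contamination rate can be improved. Pruning gives exact selection, under one linearity condition when linear residuals are used.

Several ingredients come from earlier work. Counting the possible histories of a procedure is the description-length argument of Dwork et al. (2015). The work closest to our cascade is Gribelyuk et al. (2026), who use a hierarchy of holdout blocks for adaptive data analysis, with geometrically decreasing numbers of corrections. Their construction uses privacy budgets, whereas ours is deterministic and rests on the orthogonality of successive residuals. Our refinement of residuals is in the spirit of cross-fitting and higher-order bias correction (Newey and Robins, 2018; Liu et al., 2017). The spectral filter is due to Diakonikolas et al. (2017), and its use with heavy tails follows Diakonikolas, Kane and Pensia (2020). In analyzing it we borrow Gaussian rounding from Depersin and Lecué (2022) and a dyadic argument from Kane et al. (2024).

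Section 2 constructs estimators of the CD along a sequence of working sets. Section 3 gives the procedure, the main theorem and the lower bounds. Section 4 contains two examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. THE CUMULATIVE DIVERGENCE ALONG A CHAIN

Let $Y$ be a real response with law $\mu$, and let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ have finite variances. For $k\notin\mathcal F$, the *conditional-mean residual* of $X_k$ is $X_k-E(X_k\mid\mathbf x_{\mathcal F})$. Its *linear residual* is what remains after least squares projection on $(1,\mathbf x_{\mathcal F})$. The two agree when the conditional mean is linear, as for elliptical covariates.

Fix one kind of residual, and assume that all residuals have positive variance. Let $u_{k|\mathcal F}$ be the residual scaled to unit variance, and put

$$
\Omega_{k|\mathcal F}(y)=E\{u_{k|\mathcal F}\mathbf 1(Y<y)\},\qquad \omega_{k|\mathcal F}=\int\Omega_{k|\mathcal F}^2(y)\,d\mu(y).
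$$

Thus $\omega_{k|\mathcal F}=\mathrm{CD}(u_{k|\mathcal F}\mid Y)$. For conditional-mean residuals, this is the quantity used by Zhou et al. (2020).

**DEFINITION 2.1.** *A chain of length $N$ is a sequence $\pi=\{(k_t,\mathcal F_t)\}_{t=1}^N$ with $k_t\notin\mathcal F_t$ and $\mathcal F_t\cup\{k_t\}\subseteq\mathcal F_{t+1}$. We write $\pi_t$ for its first $t$ pairs.*

Along a chain, residuals of either kind are centered and orthonormal. Bessel's inequality therefore gives

$$
\sum_{t=1}^N\Omega^2_{k_t|\mathcal F_t}(y)\le\operatorname{var}\{\mathbf 1(Y<y)\}\le1/4\quad\text{for every }y. \tag{2.1}
$$

We have $n$ independent and identically distributed observations, and we assume one of two conditions.

**(C1)** The residuals are linear, and the observations have the law of $(\mathbf x,Y)$. Every nonzero affine function $f$ of $\mathbf x$ satisfies $E\exp\{f^2/(K^2Ef^2)\}\le2$.

**(C2)** The residuals are of either kind. We are given functions $\widetilde u_{k|\mathcal F}$ of $(X_k,\mathbf x_{\mathcal F})$, not depending on the sample, with $E(\widetilde u_{k|\mathcal F}-u_{k|\mathcal F})^2\le\rho^2$. The law of the observations is within total variation distance $\epsilon$ of the law of $(\mathbf x,Y)$.

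Condition (C1) is invariant under invertible linear maps, so it places no restriction on the conditioning of $\operatorname{var}(\mathbf x)$. All normal vectors satisfy it with one absolute constant $K$, and we set $\epsilon=0$ in this case. Condition (C2) holds with $\rho=0$ if the covariate law is known or, for linear residuals, if its mean and covariance are known. Population quantities always refer to the uncontaminated law.

Write $L=\lceil\log_2n\rceil$ and $\ell=\log(np)$, and define

$$
\lambda_n=\begin{cases}L^4\ell/n&\text{under (C1)},\\ L^3\ell/n+L^2\epsilon+\rho^2&\text{under (C2)}.\end{cases}
$$

Split the data into a reference sample $D_0$ of size $m$ and blocks $D_1,\ldots,D_{L+1}$. Under (C1), $m=\lfloor n/(L+2)^2\rfloor$ and each block consists of $L+1$ subsamples of size $m$. Under (C2), $m=\lfloor n/(L+2)\rfloor$ and each block has size $m$. Let $\widehat\mu$ be the empirical law of the responses in $D_0$.

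Given a chain $\pi$, each block estimates $\Omega$ for the last pair of $\pi$ by a function $\widehat\Omega$ defined below. It reports the statistic

$$
S(\pi)=\Big\{\int\widehat\Omega^2(y)\,d\widehat\mu(y)\Big\}^{1/2}.
$$

**The estimator under (C1).** Only the last pair $(k,\mathcal F)$ is used. Let $\mathbb P_0$ denote averaging over $D_0$, and $\mathbb P_j$ averaging over the $j$-th subsample of the block. Put $\boldsymbol\phi=(1,\mathbf x_{\mathcal F}^{\mathrm T})^{\mathrm T}$. Let $b^{(0)}$ be the residual function from the least squares fit of $X_k$ on $\boldsymbol\phi$ in $D_0$, scaled so that $\mathbb P_0(b^{(0)})^2=1$. For $j=1,\ldots,L$, refine it by

$$
b^{(j)}=b^{(j-1)}-\boldsymbol\phi^{\mathrm T}(\mathbb P_0\boldsymbol\phi\boldsymbol\phi^{\mathrm T})^{-1}\,\mathbb P_j(\boldsymbol\phi\, b^{(j-1)}). \tag{2.2}
$$

Set $\widehat\Omega(y)=\mathbb P_{L+1}\{b^{(L)}\mathbf 1(Y<y)\}$. If the fit in $D_0$ is degenerate, set $\widehat\Omega=0$.

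**The estimator under (C2).** Let $U_{it}$ be the value of $\widetilde u_{k_t|\mathcal F_t}$ at observation $i$ of the block. Start with weights $w_i=1$. At stage $t=1,\ldots,N$, put $\mathbf U_i^{t}=(U_{i1},\ldots,U_{it})^{\mathrm T}$. While the largest eigenvalue of $\sum_iw_i\mathbf U_i^t(\mathbf U_i^t)^{\mathrm T}$ exceeds $128m$, choose a corresponding unit eigenvector $\mathbf v$ by a fixed rule and update

$$
w_i\leftarrow w_i\{1-a(\mathbf v^{\mathrm T}\mathbf U_i^t)^2\},\qquad a^{-1}=\max_{i:w_i>0}(\mathbf v^{\mathrm T}\mathbf U_i^t)^2. \tag{2.3}
$$

Each update sets a positive weight to zero, so there are at most $m$ updates. Let $w_{it}$ be the weights after stage $t$, and set $\widehat\Omega(y)=m^{-1}\sum_iw_{iN}U_{iN}\mathbf 1(Y_i<y)$.

**Theorem 1.** *Assume (C1) or (C2). There is a constant $C_0$, depending only on $K$ under (C1) and absolute under (C2), with the following property. Let $C_0\lambda_n\le\Delta^2\le1$ and $T=\lceil4/\Delta^2\rceil$. With probability at least $1-2(np)^{-2}$, the sample $D_0$ determines numbers $\theta_{k|\mathcal F}\ge0$, for $|\mathcal F|<T$, such that:*

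1. *$\omega_{k|\mathcal F}^{1/2}\le4\theta_{k|\mathcal F}+3\Delta$, and $\theta_{k|\mathcal F}=0$ if $\Omega_{k|\mathcal F}\equiv0$.*
2. *For every fixed chain with $|\mathcal F_N|<T$, we have $\sum_t\theta^2_{k_t|\mathcal F_t}\le1$, and each block satisfies*

$$
\operatorname{pr}\Big[\sum_{t=1}^N\{S(\pi_t)-\theta_{k_t|\mathcal F_t}\}^2>N\Delta^2/12\ \Big|\ D_0\Big]\le(np)^{-3N}. \tag{2.4}
$$

The error bound in (2.4) is proportional to the length of the chain, although the sets in it may be much larger than $N$. The failure probability is small enough for a union bound over $p^N$ chains. The cascade uses both features.

## 3. A CASCADED FORWARD SCREENING PROCEDURE

Let $\mathcal A\neq\varnothing$ be the active set, that is, the smallest set with $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$. Assumption A3 of Zhou et al. (2020) is a lower bound on the margin

$$
\omega_*=\min_{\mathcal F:\,\mathcal A\not\subseteq\mathcal F}\ \max_{k\in\mathcal A\setminus\mathcal F}\omega_{k|\mathcal F}.
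$$

Applying (2.1) to the chain that always adds the best missing active covariate shows that $|\mathcal A|\le1/(4\omega_*)$. No other bound on $|\mathcal A|$ is needed.

The procedure has one tuning parameter, $\Delta$. Each of the first $L$ blocks keeps a chain, called its *record*.

**Step 1.** Set $\mathcal F=\varnothing$, and let all records be empty.

**Step 2.** For $k\notin\mathcal F$, let $S_r(k)$ be the statistic of block $r$ for its record extended by $(k,\mathcal F)$. Find the smallest $r\le L$ with $\max_kS_r(k)>r\Delta$, and let $k^*$ be the smallest maximizer. Append $(k^*,\mathcal F)$ to the records of blocks $1,\ldots,r$, and add $k^*$ to $\mathcal F$.

**Step 3.** Repeat Step 2 until there is no such $r$ or $|\mathcal F|=\min(T,p)$. Call the final set $\widehat{\mathcal F}$.

**Step 4.** Let $\widehat{\mathcal A}$ consist of those $k\in\widehat{\mathcal F}$ for which the statistic of block $L+1$, for the single pair $(k,\widehat{\mathcal F}\setminus\{k\})$, exceeds $\Delta$.

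The procedure evaluates $O(LTp)$ statistics. Each requires a number of matrix operations polynomial in $n$, together with evaluations of $\widetilde u$ under (C2).

**Theorem 2.** *Assume (C1) or (C2), and let $C_0\lambda_n\le\Delta^2\le1$. With probability at least $1-(np)^{-1}$, the following statements hold.*

1. *$|\widehat{\mathcal F}|\le3/\Delta^2$, and $\omega_{k|\widehat{\mathcal F}}<16(L+2)^2\Delta^2$ for every $k\notin\widehat{\mathcal F}$.*
2. *If $\omega_*\ge16(L+2)^2\Delta^2$, then $\mathcal A\subseteq\widehat{\mathcal A}\subseteq\widehat{\mathcal F}$.*
3. *If, in addition, the residuals are conditional-mean residuals or $E(\mathbf x\mid\mathbf x_{\mathcal A})$ is affine, then $\widehat{\mathcal A}=\mathcal A$.*

The first assertion needs no assumption on the response. With $\Delta^2=C_0\lambda_n$, the second applies as soon as

$$
\omega_*\ge CL^6\ell/n\quad\text{under (C1)},\qquad \omega_*\ge C(L^5\ell/n+L^4\epsilon+L^2\rho^2)\quad\text{under (C2)},
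$$

where $C$ depends only on $C_0$. The choice $\Delta^2=L\lambda_n$ requires no knowledge of $K$, $\omega_*$ or $|\mathcal A|$, and immediately gives the next statement.

**Corollary 1.** *Let $\log p=O(n^\vartheta)$ and $\omega_*\ge cn^{-\varpi}$, where $c>0$, $\varpi,\vartheta\ge0$ and $\varpi+\vartheta<1$. Assume either (C1) with fixed $K$, or (C2) with $\epsilon+\rho^2=O(n^{-\varpi'})$ for some $\varpi'>\varpi$. With $\Delta^2=L\lambda_n$, we have $\operatorname{pr}(\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le n/\ell)\to1$. Under the extra condition in the third assertion of Theorem 2, $\operatorname{pr}(\widehat{\mathcal A}=\mathcal A)\to1$.*

Standard testing arguments show that little room remains.

**Theorem 3.** *Let $0<\omega\le1/22$, and consider any rule that returns at most $d<p$ indices.*

1. *There is a model with $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$, $|\mathcal A|=1$ and $\omega_*=\omega$ in which the rule retains $\mathcal A$ with probability at most $(11n\omega+\log2)/\log(p/d)$.*
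2. *If $\epsilon\ge4\omega$, there is a model satisfying (C2) with $\rho=0$, $|\mathcal A|=1$ and $\omega_*=\omega$ in which the rule retains $\mathcal A$ with probability at most $d/p$.*

In particular, suppose that $\log p\asymp n^\vartheta$ with $\vartheta>0$ and $\varpi+\vartheta>1$. Then no rule returning at most $n$ indices has the sure screening property uniformly, whatever its computing time.

## 4. EXAMPLES

**Example 1 (many nearly collinear active covariates).** Let $s$ be even, and let $V_i,V_i'$, $i\le s/2$, be independent standard normal variables. For $0<\tau\le1/2$, put

$$
X_{2i-1}=V_i,\qquad X_{2i}=V_i+\tau V_i',\qquad W=s^{-1/2}\sum_i(V_i+V_i').
$$

The other covariates are normal, independent of these, and have any nonsingular covariance. Let $Y=h(W,\varepsilon)$, where $\varepsilon$ is independent of $\mathbf x$ and $\mathrm{CD}(W\mid Y)$ is a positive constant.

By normality, $\omega_{k|\mathcal F}=\operatorname{corr}^2(u_{k|\mathcal F},W)\,\mathrm{CD}(W\mid Y)$. If $\mathcal F$ misses part of the $i$-th pair, one of the missing covariates has residual $V_i$, $V_i'$ or $(\tau V_i-V_i')/(1+\tau^2)^{1/2}$. Hence $\omega_*\ge\mathrm{CD}(W\mid Y)/(5s)$. Theorem 2 gives exact selection for $s$ up to a constant multiple of $n/(L^6\ell)$. This holds uniformly in $\tau$, although $\operatorname{var}(\mathbf x_{\mathcal A})$ has an eigenvalue at most $\tau^2/2$.

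**Example 2 (a symmetric effect).** Let $X_1,\ldots,X_p,\varepsilon$ be independent standard normal variables, and let $Y=X_1^2+\varepsilon$. By symmetry, every conditional CD of $X_1$ is zero. Since (C1) does not require linear conditional means, we may instead screen the $2p$ features $X_k$ and $|X_k|$. They are uncorrelated and satisfy (C1) with an absolute constant. The feature $|X_1|$ has the same positive CD given any set of the others, and all features have affine means given $|X_1|$. Theorem 2 therefore applies with $\mathcal A$ indexing $|X_1|$, and the procedure selects exactly this feature.

## 5. CONCLUDING REMARKS

Under either (C1) or (C2), the conditional CD margin determines the sample size needed for screening in polynomial time, up to powers of $\log n$.

The result has limits. It concerns the cascaded procedure, and makes no claim about the original single-sample procedure with bootstrap thresholds. Our conditions also do not contain those of Zhou et al. (2020). Condition (C1) is a stronger tail assumption than theirs, while (C2) takes the accuracy of the residuals as given. Nonlinear conditional means fitted on independent data are covered whenever the fit attains that accuracy for $|\mathcal F|<T$.

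We have not shown that the same rate is attainable when the covariates are heavy-tailed and their residuals are entirely unknown. Nor do we know whether the logarithmic factors can be removed. The constants have not been optimized, and we report no numerical study.

## APPENDIX: LEMMAS AND PROOFS OF THEOREMS

### Appendix A: Some Lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle M,M'\rangle=\operatorname{tr}(M^{\mathrm T}M')$. For a measure $\nu$, $\|\cdot\|_\nu$ is the $L_2(\nu)$ norm. The norms $\psi_1$ and $\psi_2$ are the usual Orlicz norms.

We use three facts about nets (Vershynin, 2018, Sections 4.2 and 4.4). The unit ball and unit sphere of $\mathbb R^d$ have $\delta$-nets of size at most $(1+2/\delta)^d$. A $1/2$-net of the sphere determines the norm of a vector within a factor of two. A $1/4$-net does the same for a symmetric matrix through its quadratic form.

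**Lemma 1.** *(Bernstein's inequalities; Vershynin, 2018, Section 2.8.) Let $\overline W$ be the mean of $m$ independent copies of $W$. For an absolute constant $C$, each of the following bounds holds with probability at least $1-2e^{-z}$.*

1. *If $0<z\le m$, then $|\overline W-EW|\le C\|W\|_{\psi_1}(z/m)^{1/2}$.*
2. *If $z>0$ and $|W|\le\tau$, then $|\overline W-EW|\le C\{(zEW^2/m)^{1/2}+\tau z/m\}$.*

**Lemma 2.** *Suppose that $\epsilon\le\Delta^2/2$. With probability at least $1-\Delta^{-2}\exp(-m\Delta^2/16)$, every function $\Omega(y)=E\{u\mathbf 1(Y<y)\}$ with $Eu=0$ and $Eu^2=1$ satisfies $\|\Omega\|_\mu\le2\|\Omega\|_{\widehat\mu}+3\Delta$.*

PROOF OF LEMMA 2: Set $y_0=-\infty$. While $\mu(y_{j-1},\infty)>\Delta^2$, let $y_j$ be the smallest point with $\mu(y_{j-1},y_j]\ge\Delta^2$. This produces at most $\Delta^{-2}$ cells $(y_{j-1},y_j]$, and each has $\mu(y_{j-1},y_j)\le\Delta^2$.

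Let $\Omega^\circ$ equal $\Omega(y_j)$ on the $j$-th cell and zero beyond the last cell. The Cauchy–Schwarz inequality gives $|\Omega-\Omega^\circ|\le\Delta$ everywhere. Beyond the last cell, this uses $\Omega(y)=-E\{u\mathbf 1(Y\ge y)\}$.

Under the law of the observations, each cell has at least half its $\mu$-mass. By Chernoff's bound, with the stated probability every cell has $\widehat\mu$-mass at least a quarter of its $\mu$-mass. Then $\|\Omega^\circ\|_\mu\le2\|\Omega^\circ\|_{\widehat\mu}$, and the triangle inequality finishes the proof. □

The next lemma is the classical bound on triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 3.** *Let $\Pi_1,\ldots,\Pi_N$ be orthogonal projections with increasing ranges, where $N\le n/2$. Let $\Gamma(M)$ be obtained by applying $\Pi_t$ to the $t$-th column of $M$, for each $t$. Then $\Gamma$ is self-adjoint, $\|\Gamma(M)\|\le L\|M\|$ and $\|\Gamma(M)\|_*\le L\|M\|_*$.*

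PROOF OF LEMMA 3: Self-adjointness is immediate. Divide the rows according to the projections $\Pi_s-\Pi_{s-1}$, with $\Pi_0=0$. Then $\Gamma$ keeps the positions $(s,t)$ with $s\le t$. Repeated bisection splits these positions into the diagonal and $\lceil\log_2N\rceil\le L-1$ families of rectangles. Within a family, the row ranges are disjoint and so are the column ranges. Each family, and the diagonal, thus contributes operator norm at most $\|M\|$. The nuclear norm bound follows by duality. □

**Lemma 4.** *Let $N\le n/2$, and suppose that $\mathbf U_1,\ldots,\mathbf U_m\in\mathbb R^N$ satisfy*

$$
\sum_i\min\{1,(\mathbf v^{\mathrm T}\mathbf U_i)^2\}\le32m\|\mathbf v\|^2+15z\quad\text{for all }\mathbf v. \tag{A.1}
$$

*Then the weights produced by (2.3) satisfy $\sum_i(1-w_{iN})\le60z$. Moreover, for any numbers $|Z_i|\le1$,*

$$
\sum_{t=1}^N\Big\{m^{-1}\sum_i(w_{it}-w_{iN})U_{it}Z_i\Big\}^2\le7680L^2z/m. \tag{A.2}
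$$

PROOF OF LEMMA 4: For a standard normal $g$ and $s\ge0$, we have $E\min(1,sg^2)\ge\min(1,s)E\min(1,g^2)\ge\min(1,s)/2$. Averaging (A.1) over $\mathbf v\sim N(\mathbf 0,M)$ therefore gives

$$
\sum_i\min(1,\mathbf U_i^{\mathrm T}M\mathbf U_i)\le64m\operatorname{tr}(M)+30z
$$

for every positive semidefinite $M$.

Take $M$ to be the sum of $a\mathbf v\mathbf v^{\mathrm T}$ over all updates (2.3), padding each $\mathbf v$ with zeros. Let $Q=\sum_i(1-w_{iN})$. An update removes total weight at least $128ma$, so $\operatorname{tr}(M)\le Q/(128m)$. Also, $1-w_{iN}\le\min(1,\mathbf U_i^{\mathrm T}M\mathbf U_i)$. Hence $Q\le Q/2+30z$, which proves the first claim.

Let $N'$ be the smallest power of two with $N'\ge N$, and put $w_{it}=w_{iN}$ for $t>N$. For a dyadic interval $I=(s,s']$ with $1\le s\le N$, set $d_{iI}=w_{is}-w_{is'}\in[0,w_{is}]$. The Cauchy–Schwarz inequality and the stopping rule at stage $s$ give

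$$
\sum_{t\le s}\Big(m^{-1}\sum_id_{iI}U_{it}Z_i\Big)^2=\sup_{\|\mathbf v\|=1}\Big(m^{-1}\sum_id_{iI}Z_i\mathbf v^{\mathrm T}\mathbf U_i^s\Big)^2\le\frac{128}{m}\sum_id_{iI}.
$$

Each interval $(t,N']$ is a disjoint union of at most $L$ dyadic intervals $(s,s']$, all with $s\ge t$. So the left side of (A.2) is at most $128Lm^{-1}\sum_I\sum_id_{iI}$. The intervals of any one length contribute at most $Q$ to this double sum, and there are at most $L$ lengths. □

### Appendix B: Proofs of Theorems

Below, $c$ and $C$ are positive constants that depend at most on $K$, and not on $C_0$. In both settings, $\Delta^2\ge C_0\lambda_n$ and $T\le5/\Delta^2$ imply

$$
\Delta^2\ge cC_0L^2\ell/m,\qquad m\ge cC_0L^2T\ell. \tag{B.1}
$$

We take $C_0$ large. Then $m$ is large, and every chain under consideration has $N\le T<n/2$.

PROOF OF THEOREM 1: *The reference sample.* By (B.1), the conclusion of Lemma 2 fails with probability at most $(np)^{-2}$.

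Under (C1), consider the affine functions $f$ of a fixed set of at most $T$ covariates. Lemma 1, a $1/4$-net and (B.1) show that any one subsample satisfies

$$
|\mathbb P_jf^2-Ef^2|\le Ef^2/(8L)\quad\text{for all such }f, \tag{B.2}
$$

except with probability $2\cdot9^{T+1}\exp(-cm/L^2)\le(np)^{-8T}$. There are at most $(np)^T$ such sets. Thus $D_0$ satisfies (B.2) for all of them, except with probability at most $(np)^{-2}$. From now on, condition on a reference sample with these properties.

Under (C2), put $c_{k|\mathcal F}=1$. Under (C1), let $c_{k|\mathcal F}$ be the population residual standard deviation divided by the root mean squared residual in $D_0$. By (B.2), $c_{k|\mathcal F}\in[1/2,2]$. Define

$$
\theta_{k|\mathcal F}=c_{k|\mathcal F}\|\Omega_{k|\mathcal F}\|_{\widehat\mu}.
$$

The first assertion follows from Lemma 2, and $\sum_t\theta^2_{k_t|\mathcal F_t}\le1$ follows from (2.1).

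Now fix a chain, and abbreviate the subscript $k_t|\mathcal F_t$ to $t$. Let $\widehat\Omega_t$ be the estimator for $\pi_t$. By the triangle inequality in $L_2(\widehat\mu)$, it suffices to show that, except with probability $(np)^{-3N}$,

$$
\sum_t\{\widehat\Omega_t(y)-c_t\Omega_t(y)\}^2\le CN\lambda_n\quad\text{at every atom }y\text{ of }\widehat\mu. \tag{B.3}
$$

This gives (2.4) once $C_0\ge12C$.

*Proof of (B.3) under (C1).* Consider the affine functions of $(\mathbf x_{\mathcal F_N},X_{k_N})$ with inner product $\mathbb P_0(fg)$. Identify them with coordinate vectors in an orthonormal basis. Let $G$ and $G_j$ be the matrices of the forms $E(fg)$ and $\mathbb P_j(fg)$, and put $H=\mathbf I-G$ and $H_j=\mathbf I-G_j$. By (B.2), $\|H\|\le1/(2L)$. Except with probability $L(np)^{-8T}$, we also have $\|H_j\|\le1/(2L)$ for all $j\le L$.

Let $\Pi_t$ project onto the affine functions of $\mathbf x_{\mathcal F_t}$. For the $t$-th pair, (2.2) reads $b_t^{(j)}=b_t^{(j-1)}-\Pi_tG_jb_t^{(j-1)}$. Since $(\mathbf I-\Pi_t)b_t^{(j-1)}=b_t^{(0)}$, the matrices $B_j=(b_1^{(j)},\ldots,b_N^{(j)})$ satisfy

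$$
B_j=B_0+\Gamma(H_jB_{j-1}).
$$

The columns of $B_0$ are orthonormal. On the event above, Lemma 3 and induction give $\|B_j\|\le2$.

Let $B_*$ have columns $c_tu_t$. The function $c_tu_t-b_t^{(0)}$ lies in the range of $\Pi_t$, and $\Pi_tG(c_tu_t)=0$. Hence $B_*=B_0+\Gamma(HB_*)$, and so $\|B_*\|\le2$. Put $\Phi(M)=\Gamma(HM)$. Subtracting the two recursions gives

$$
B_L-B_*=\Phi^L(B_0-B_*)+\sum_{j=1}^L\Phi^{L-j}\big[\Gamma\{(G-G_j)B_{j-1}\}\big]. \tag{B.4}
$$

By Lemma 3, $\Phi$ contracts the operator norm by a factor $1/2$. Its adjoint $\Phi^*$ does the same for the nuclear norm.

Fix an atom $y$ and a unit vector $\mathbf v\in\mathbb R^N$. Let $\boldsymbol\gamma$ represent the functional $f\mapsto E\{f\mathbf 1(Y<y)\}$, so that $\|\boldsymbol\gamma\|\le2$. With $E$ taken over a new observation,

$$
\sum_tv_t\{\widehat\Omega_t(y)-c_t\Omega_t(y)\}=(\mathbb P_{L+1}-E)\{(B_L\mathbf v)\mathbf 1(Y<y)\}+\langle\boldsymbol\gamma\mathbf v^{\mathrm T},B_L-B_*\rangle. \tag{B.5}
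$$

The first term of (B.4) contributes at most $6\cdot2^{-L}\le6/n$ in absolute value. The $j$-th summand contributes $\langle M_j,G-G_j\rangle$, where

$$
M_j=\Gamma\{(\Phi^*)^{L-j}(\boldsymbol\gamma\mathbf v^{\mathrm T})\}B_{j-1}^{\mathrm T}.
$$

This matrix is determined by the subsamples before the $j$-th. Whenever $\|B_{j-1}\|\le2$, it satisfies $\|M_j\|_*\le4L2^{j-L}$.

By the singular value decomposition, $\langle M_j,G_j\rangle=\mathbb P_j(\sum_is_if_ig_i)$, where $s_i\ge0$, $\sum_is_i=\|M_j\|_*$, and $f_i,g_i$ are unit vectors. Condition (C1) gives $\|f_ig_i\|_{\psi_1}\le\|f_i\|_{\psi_2}\|g_i\|_{\psi_2}\le2K^2$. Apply Lemma 1 with $z=6N\ell\le m$, conditionally on the earlier subsamples. Whenever $\|B_{j-1}\|\le2$, we obtain

$$
|\langle M_j,G-G_j\rangle|\le CL2^{j-L}(z/m)^{1/2},
$$

except with conditional probability $2e^{-z}$. In the same way, the first term on the right of (B.5) is at most $C(z/m)^{1/2}$ in absolute value when $\|B_L\|\le2$. Summing over $j$ bounds (B.5) by $CL(z/m)^{1/2}$.

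Take a union bound over the atoms $y$ and a $1/2$-net of vectors $\mathbf v$. The left side of (B.3) is then at most $CNL^2\ell/m\le C'N\lambda_n$. The total failure probability is at most

$$
2(L+1)m5^Ne^{-z}+L(np)^{-8T}\le(np)^{-3N}.
$$

*Proof of (B.3) under (C2).* Let $\mathbf U=(\widetilde u_1,\ldots,\widetilde u_N)^{\mathrm T}$, let $E'$ denote expectation under the law of the observations, and put $z=6N\ell+m\epsilon$. Since $N\rho^2\le5\rho^2/\Delta^2\le1$, orthonormality of the $u_t$ gives

$$
E(\mathbf v^{\mathrm T}\mathbf U)^2\le(1+N^{1/2}\rho)^2\|\mathbf v\|^2\le4\|\mathbf v\|^2.
$$

We first verify (A.1). If $0\le W\le1$, then $E'e^W\le\exp\{2(EW+\epsilon)\}$. By Markov's inequality, $\sum_iW_i\le2mEW+3z$, except with probability $e^{-z}$. Apply this to $\min\{1,(\mathbf v_0^{\mathrm T}\mathbf U)^2\}$ for each $\mathbf v_0$ in a $1/m$-net of the unit ball, which has at most $n^N$ points. Apply it also to $\min(1,\|\mathbf U\|^2/m^2)$, whose sum is then at most $8N/m+3z\le4z$. For $\|\mathbf v\|\le1$ with nearest net point $\mathbf v_0$, it follows that

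$$
\sum_i\min\{1,(\mathbf v^{\mathrm T}\mathbf U_i)^2\}\le2(8m\|\mathbf v_0\|^2+3z)+8z\le32m\|\mathbf v\|^2+15z.
$$

For $\|\mathbf v\|>1$, (A.1) is trivial. Thus Lemma 4 applies.

Next fix an atom $y$ and a unit vector $\mathbf v$. Let $V=\mathbf v^{\mathrm T}\mathbf U\,\mathbf 1(Y<y)$, and let $V^\tau$ be $V$ clipped to $[-\tau,\tau]$, where $\tau=(m/z)^{1/2}$. Since $\tau^2\epsilon\le1$,

$$
|EV-EV^\tau|\le4/\tau,\qquad|EV^\tau-E'V^\tau|\le2/\tau,\qquad E'(V^\tau)^2\le5.
$$

By Lemma 1, $|m^{-1}\sum_iV_i^\tau-EV|\le C/\tau$, except with probability $2e^{-z}$. The stopping rule at stage $N$ and Lemma 4 give

$$
\Big|\frac1m\sum_i(w_{iN}V_i-V_i^\tau)\Big|\le\frac1{m\tau}\sum_iw_{iN}V_i^2+\frac\tau m\sum_i(1-w_{iN})\le\frac{188}\tau.
$$

Also, $|EV-\sum_tv_t\Omega_t(y)|\le N^{1/2}\rho$. A union bound over the atoms and a $1/2$-net yields

$$
\sum_t\Big\{m^{-1}\sum_iw_{iN}U_{it}\mathbf 1(Y_i<y)-\Omega_t(y)\Big\}^2\le C(z/m+N\rho^2).
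$$

The estimator $\widehat\Omega_t$ uses $w_{it}$ in place of $w_{iN}$, and (A.2) bounds the resulting difference. So the left side of (B.3) is at most $C(L^2z/m+N\rho^2)\le C'N\lambda_n$. The total failure probability is at most $(n^N+1+2m5^N)e^{-z}\le(np)^{-3N}$. □

PROOF OF THEOREM 2: Condition on a reference sample for which Theorem 1 holds, and put $\eta^2=\Delta^2/12$. Say that block $r$ *declines* if $\max_kS_r(k)\le r\Delta$.

*Counting the possible records.* Fix $r\le L$ and a word $(j_1,\ldots,j_N)\in\{1,\ldots,p\}^N$. Run the procedure with blocks $1,\ldots,r-1$ only. Whenever they all decline and $|\mathcal F|<T$, add the next letter of the word to $\mathcal F$, and append the corresponding pair to their records. Call the word admissible if all its letters are used and each lies outside the current set when it is added.

The pairs created by the letters of an admissible word form a chain. This chain is determined by the word and $D_0,\ldots,D_{r-1}$, so it is independent of $D_r$. We may therefore apply (2.4) to block $r$ conditionally. Except with probability

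$$
L\sum_{N\ge1}p^N(np)^{-3N}\le2Ln^{-3}p^{-2},
$$

every block $r\le L$ has total squared error at most $N\eta^2$ on the chain of every admissible word of length $N$. We work on this event.

In the actual run, let step $t$ add $k_t$ to $\mathcal F_t$ using block $r_t$. Let $N_r$ be the number of steps with $r_t\ge r$. These steps form the final record of block $r$, which is the chain of an admissible word. For $r\le r_t$, let $e_{rt}$ be the absolute difference between $S_r(k_t)$ at step $t$ and $\theta_t=\theta_{k_t|\mathcal F_t}$. Then

$$
\sum_{t:\,r_t\ge r}e_{rt}^2\le N_r\eta^2. \tag{B.6}
$$

*The length of the path.* Every step satisfies $r_t\Delta<\theta_t+e_{r_t,t}$. Divide by $r_t$, square and sum over $t$. Using $\sum_t\theta_t^2\le1$ and (B.6), we get

$$
N_1\Delta^2\le2+2\sum_rr^{-2}N_r\eta^2\le2+N_1\Delta^2/3.
$$

Hence $|\widehat{\mathcal F}|=N_1\le3/\Delta^2<T$. So the run ends because all blocks decline, or because no covariates remain.

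*The last block is never used for a selection.* Suppose that $r_t>r$. At step $t$, block $r$ gave $k_t$ a value at most $r\Delta$, while block $r_t$ gave it more than $r_t\Delta$. Thus

$$
\Delta<\frac{e_{rt}+e_{r_t,t}}{r_t-r}.
$$

Square and sum over these $N_{r+1}$ steps. By (B.6),

$$
N_{r+1}\Delta^2\le2N_r\eta^2+2\sum_{r'>r}\frac{N_{r'}\eta^2}{(r'-r)^2}\le6N_r\eta^2=N_r\Delta^2/2.
$$

Therefore $N_L\le2^{1-L}N_1\le2N_1/n<1$, and so $N_L=0$.

It follows that, for every $k\notin\widehat{\mathcal F}$, the pair $(k,\widehat{\mathcal F})$ is the chain of the one-letter word $(k)$ for block $L$. Block $L$ declines, so $\theta_{k|\widehat{\mathcal F}}\le L\Delta+\eta$. Theorem 1 then gives $\omega_{k|\widehat{\mathcal F}}^{1/2}<4(L+2)\Delta$. This proves the first assertion. Under the hypothesis of the second, the definition of $\omega_*$ forces $\mathcal A\subseteq\widehat{\mathcal F}$.

*Pruning.* Block $L+1$ is independent of $\widehat{\mathcal F}$. By (2.4) with $N=1$, all statistics in Step 4 are within $\eta$ of their values of $\theta$, except with probability $p(np)^{-3}$.

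If $k\in\mathcal A$, then $k$ is the only active index outside $\widehat{\mathcal F}\setminus\{k\}$, so its conditional CD is at least $\omega_*$. Its value of $\theta$ is at least $\{4(L+2)-3\}\Delta/4>2\Delta$, and it is retained.

If $k\in\widehat{\mathcal F}\setminus\mathcal A$, put $\mathcal F=\widehat{\mathcal F}\setminus\{k\}\supseteq\mathcal A$. Conditional independence gives

$$
\Omega_{k|\mathcal F}(y)=E\{E(u_{k|\mathcal F}\mid\mathbf x_{\mathcal A})\operatorname{pr}(Y<y\mid\mathbf x_{\mathcal A})\}.
$$

For conditional-mean residuals, $E(u_{k|\mathcal F}\mid\mathbf x_{\mathcal A})=0$. For linear residuals, the hypothesis of the third assertion makes this conditional mean affine in $\mathbf x_{\mathcal A}$. It is also orthogonal to every affine function of $\mathbf x_{\mathcal A}$, so it is again zero. In both cases $\theta_{k|\mathcal F}=0$, and $k$ is removed.

The failure probabilities sum to at most $2(np)^{-2}+2Ln^{-3}p^{-2}+p(np)^{-3}\le(np)^{-1}$. □

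PROOF OF THEOREM 3: In each part we construct laws $P_1,\ldots,P_p$, where $P_k$ has active set $\{k\}$. We also use the law $P_0$ with the same marginals under which $\mathbf x$ and $Y$ are independent. Under $P_0$, some index $k$ is retained with probability at most $d/p$. Fix this $k$.

For the first part, let $Y=\beta X_k+(1-\beta^2)^{1/2}\varepsilon$ under $P_k$, with independent standard normal $\varepsilon$ and $\beta^2=2\sqrt3\pi\omega\le1/2$. For $k\notin\mathcal F$, we have $\Omega_{k|\mathcal F}=-\beta\varphi$, where $\varphi$ is the standard normal density. Hence $\omega_*=\beta^2\int\varphi^3=\omega$. The Kullback–Leibler divergence of $P_k$ from $P_0$ is $-\frac12\log(1-\beta^2)\le11\omega$. If $k$ is retained with probability $q$ under $P_k$, the data processing inequality gives $11n\omega\ge q\log(p/d)-\log2$.

For the second part, let the covariates be independent. Each equals $\pm(8\omega)^{-1/2}$ with probability $4\omega$ apiece, and zero otherwise. Then $u_{j|\mathcal F}=X_j$ for all $j\notin\mathcal F$, so $\rho=0$. Under $P_k$, let $Y=\mathbf 1(X_k>0)$ if $X_k\ne0$, and let $Y$ be an independent fair coin otherwise. We have $\Omega_{k|\mathcal F}(0)=0$ and $\Omega^2_{k|\mathcal F}(1)=2\omega$, so $\omega_*=\omega$. The total variation distance between $P_k$ and $P_0$ is $4\omega\le\epsilon$. Condition (C2) thus allows the observations to have law $P_0$ when the true law is $P_k$. □
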